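# Uneven pools, exact answers: the rate of linear programming in group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the linear programming (LP) relaxation of set cover exactly learns a monotone disjunction of $k=\Theta(n^\theta)$ out of $n$ variables from nonadaptive membership queries. This problem is also known as group testing. The best rate previously proved for the LP is that of the elementary *definite defectives* (DD) decoder, namely $\ln 2\approx0.693$ bits per query when $\theta<1/2$. Whether the LP can achieve more has been open. We show that it can, for every $\theta<1/2$. On suitable irregular designs it returns the target, with no rounding, at every rate below $\min\{0.767,\frac{1-\theta}{\theta}\ln2\}$. For $\theta\ge0.475$ this is optimal among all nonadaptive schemes. We also find the sharp threshold of the LP for every random design built from finitely many blocks. This gives an exact variational formula for the best LP rate over such designs, and we show that its value is below $0.824$. In contrast, greedy set cover attains rates tending to $1$ as $\theta\to0$.

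## 1. Introduction

Finding the shortest monotone disjunction consistent with labeled examples is a set cover problem. Variables that occur in a negative example are discarded, and the remaining ones must cover the positive examples. The two standard methods for set cover therefore give two learning algorithms: the greedy method [9] and the LP relaxation [13, 14].

In the worst case, both methods lose a logarithmic factor. On random instances, however, the LP often returns exactly the target. In simulations it needs visibly fewer examples than the combinatorial decoder from which its best guarantee is inherited [1]. Our aim is to decide *whether this advantage can persist in the leading constant of the query complexity, and how large it can be.*

### 1.1. Group testing

There are $n$ items, and a uniformly random set $K$ of $k=\Theta(n^\theta)$ of them is *defective*, where $0<\theta<1$. A *design* is a family of $T$ sets of items, called tests, chosen independently of $K$. A test is positive if it meets $K$ and negative otherwise. Each test is thus a membership query to $\bigvee_{i\in K}x_i$. After a random relabeling of the items, our guarantees hold for every fixed target.

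Throughout, we write
$$\lambda=\ln(n/k),\qquad \kappa=\frac{\theta}{1-\theta},\qquad\text{so that}\qquad n=ke^{\lambda},\quad k=e^{(\kappa+o(1))\lambda}.$$
The *rate* of a design is the limit of $\log_2\binom nk/T$. By counting, recovery is impossible at rates above $1$. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

Let $\partial j$ be the set of tests containing item $j$. A *candidate* is an item that lies in no negative test, and an *intruder* is a candidate that is not defective. The relaxation has one variable per candidate:
$$\min_{z\ge0}\ \sum_j z_j\qquad\text{subject to}\qquad\sum_{j:\,t\in\partial j}z_j\ge1\quad\text{for every positive test }t.\tag{LP}$$
We call it *exact* if the indicator vector $\mathbf 1_K$ is its unique optimum.

### 1.2. Prior work

Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [7] proved that the optimal rate over all nonadaptive designs and decoders is
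$$R^*(\theta)=\min\{1,(\ln2)/\kappa\}.$$
They attain it in polynomial time, using a spatially coupled design and a decoder built for that design.

The DD decoder of Aldridge, Baldassini and Johnson [2] outputs the items that are the only candidate in some positive test. It achieves rate $(e\ln2)^{-1}\min\{1,1/\kappa\}$ on Bernoulli designs [2], and rate $\ln2\cdot\min\{1,1/\kappa\}$ when all items join nearly the same number of tests [10]. The SCOMP decoder of [2] completes the output of DD greedily. On the latter design it has the same threshold as DD [6].

The relaxation (LP) is due to Malioutov and Malyutov [13], and Malioutov and Varshney [14] used it for rule learning. Chan, Jaggi, Saligrama and Agnihotri [5] proved a positive rate for a variant. Aldridge [1] showed that the LP succeeds whenever DD does, which makes it optimal for $\theta\ge1/2$. To our knowledge this remains its best guarantee. Whether the LP can achieve a strictly higher rate than DD is left open by [1] and by the survey [3, Section 2.6].

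### 1.3. Our contribution

We work with *block designs*. Items are divided into finitely many classes and tests into finitely many groups, and each item draws tests at random from each group, in numbers that depend on its class (Definition 1). Both designs of Section 1.2 on which DD was analyzed are block designs with one class and one group. We compare three decoders on this family:

1. the DD decoder;
2. the relaxation (LP), without weights or rounding;
3. greedy set cover.

Let $R_{\rm LP}(\theta)$ be the supremum of the rates of block designs on which the LP is exact w.h.p. Our main results follow, with details in the later sections.

**Theorem 1.** *For every $\theta\in(0,1)$,*
$$R_{\rm LP}(\theta)\ge\min\{R_0,(\ln2)/\kappa\},\qquad R_0=\ln2+\tfrac1{16}\log_2\tfrac{16}7=0.7676\ldots$$
*DD fails w.h.p. on every block design of rate above $\ln2$. Hence the LP has a strictly higher rate than DD for every $\theta<1/2$, and $R_{\rm LP}(\theta)=R^*(\theta)$ for $\theta\ge0.475$.*

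**Theorem 2.** *Every block design has an explicit sharp threshold for exactness of the LP, and $R_{\rm LP}(\theta)$ is given by the variational formula (4) below. Moreover,*
$$R_{\rm LP}(\theta)\le\ln2+\frac1{\ln2}\Big(\frac{\sqrt5-1}2\Big)^5=0.8232\ldots$$
*In particular, $R_{\rm LP}(\theta)<R^*(\theta)$ for $\theta\le0.457$.*

**Theorem 3.** *For every $R<1$ there are $\theta_0>0$ and a block design of rate above $R$, with a single group of tests, on which greedy set cover returns $K$ w.h.p. whenever $\theta<\theta_0$.*

Our upper bounds are proved for block designs only. We expect the obstruction to be more general.

**Conjecture 4.** *There is a constant $c<1$ such that, for every $\theta$, no nonadaptive design of rate above $c$ makes the LP exact w.h.p.*

The main tool is a dual certificate. We use the technique of Awasthi, Bandeira, Charikar, Krishnaswamy, Villar and Ward [4] for the $k$-median LP (see also [15]). One takes the dual variables constant on each planted cluster, gives every planted center the same total, and shows that every other candidate collects less. Here the cluster of a defective consists of the tests that it alone makes positive. The constant choice may violate polynomially many constraints, so we add a repair step. A minimax argument then shows that certificates of this form reach the true threshold.

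### 1.4. Why the linear program?

The LP is not told $k$, the classes or the groups, and it has no parameters. Its dual solution is also a proof, checkable on the instance at hand, that no shorter consistent disjunction exists. Theorem 1 shows that these properties can be kept above rate $\ln2$ by changing only the queries.

### 1.5. Comparison with coding theory

Dual certificates are also used to analyze LP decoding of codes [8]. Unequal degrees are a classical way to improve iterative decoders [12], and the design in Theorem 3 is analogous to power allocation in sparse superposition codes [11]. The designs in Theorem 1 arrange the classes along a chain, as spatial coupling does [7]. In [7] the chain lets the decoder treat the classes one after another. Here it lets the dual variables of successive classes live on different scales.

## 2. Integrality of the LP relaxation

The dual of (LP) puts a *price* $\alpha_t\ge0$ on each positive test. Writing $\alpha(S)=\sum_{t\in S}\alpha_t$, it reads
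$$\max_{\alpha\ge0}\ \sum_t\alpha_t\qquad\text{subject to}\qquad\alpha(\partial j)\le1\quad\text{for every candidate }j.$$
A test is *private* to $i\in K$ if $i$ is its only defective. Let $P_i$ be the set of these tests.

**Lemma 5.** *Suppose that $\alpha\ge0$ is supported on private tests, that $\alpha(P_i)=1$ for every $i\in K$, and that $\alpha(\partial j)<1$ for every intruder $j$. Then the LP is exact.*

*Proof.* For $i\in K$ we have $\alpha(\partial i)=\alpha(P_i)=1$. So every feasible $z$ satisfies
$$\sum_jz_j\ge\sum_jz_j\,\alpha(\partial j)=\sum_t\alpha_t\sum_{j:\,t\in\partial j}z_j\ge\sum_t\alpha_t=k.$$
Equality forces $z_j=0$ for all intruders. Each $P_i$ is nonempty, so feasibility then gives $z_i\ge1$ on $K$, and hence $z=\mathbf 1_K$. ∎

DD succeeds exactly when each defective can put its whole unit of price on a private test that contains no intruder. The LP may spread the unit over many tests, and so it can tolerate intruders in all of them. We now define the quantities that measure this gain.

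**Definition 1 (Block design).** Fix finitely many classes $u=1,2,\dots$ and finitely many groups $r$. Fix constants $f_u>0$ with $\sum_uf_u=1$, $\tau_r>0$ and $\ell_{ur}\ge0$, where $(\ell_{ur})$ has no zero row or column. Class $u$ has $(f_u+o(1))n$ items, and group $r$ has $(\tau_r+o(1))k\lambda$ tests.

Each item of class $u$ draws tests from group $r$ uniformly with replacement, and joins the tests it draws. The number of draws is $\lceil\ell_{ur}\lambda\rceil$ in the *fixed* variant, and Poisson with mean $\ell_{ur}\lambda$ in the *Poisson* variant. All choices are independent.

The rate is $1/(\tau\ln2)$, where $\tau=\sum_r\tau_r$. To treat the two variants together, put $\psi(M)=\ln M$ in the fixed variant and $\psi(M)=M-1$ in the Poisson variant. Define the *loads* $\nu_{vr},\nu_r$ and related quantities by
$$\nu_{vr}=\frac{f_v\ell_{vr}}{\tau_r},\quad \nu_r=\sum_v\nu_{vr},\quad a_r=e^{-\nu_r},\quad p_{vr}=a_r\nu_{vr},\quad p_{0r}=1-a_r-a_r\nu_r>0.$$
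The positive tests of group $r$ split into *cells*. The cell $Q_{vr}$ consists of the tests private to a defective of class $v$, and $Q_{0r}$ of the tests with at least two defectives. Asymptotically, the negative tests fill a fraction $a_r$ of the group and $Q_{vr}$ fills a fraction $p_{vr}$ (Lemma 12).

**Definition 2 (Exponents).** A *price vector* is a family $y_{vr}\ge0$, indexed by the pairs with $\ell_{vr}>0$, such that
$$\sum_r\ell_{vr}a_ry_{vr}=1\qquad\text{for every class }v.\tag{1}$$
Let $\mathcal Y$ be the compact convex set of price vectors. All other entries, including $y_{0r}$, are taken to be zero. For $y\in\mathcal Y$ put
$$M_r(s)=\sum_{v\ge0}p_{vr}e^{sy_{vr}},\qquad\Lambda_u(s)=\sum_r\ell_{ur}\,\psi(M_r(s)),$$
$$E_u(y)=\sup_{s\ge0}\,\{s-\Lambda_u(s)\},\qquad D_u=-\Lambda_u(0)=-\sum_r\ell_{ur}\,\psi(1-a_r).$$
The exponents of the design are $E=\sup_{y\in\mathcal Y}\min_uE_u(y)$ and $D=\min_uD_u$.

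To interpret these, give each test of $Q_{vr}$ the price $y_{vr}/\lambda$. By (1), a typical defective collects about one unit. A nondefective of class $u$ is an intruder with probability about $e^{-D_u\lambda}$. It is an intruder that collects a full unit with probability about $e^{-E_u(y)\lambda}$.

**Theorem 6.** *If $E>1$ and $D>\kappa$, then the LP is exact w.h.p.*

The proof is in Appendix A. The condition $D>\kappa$ gives every defective $\Omega(\lambda)$ private tests. The condition $E>1$ makes the intruders that collect nearly a unit polynomially fewer than the defectives. We can then set the price of every test they touch to zero, since each defective loses only boundedly many tests.

## 3. A matching obstruction for the LP relaxation

We now show that neither condition of Theorem 6 can be weakened.

**Theorem 7.** *(i) If $E<1$, there is $\delta>0$ such that the value of the LP is at most $(1-\delta)k$ w.h.p. (ii) If $D<\kappa$, its value is at most $k-1$ w.h.p.*

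The fractional solution is built from intruders that cover each cell evenly. These are supplied by the next lemma, which is proved in Appendix B.

**Lemma 8.** *Fix $y\in\mathcal Y$, a class $u$ and $s\ge0$ with $s\Lambda_u'(s)-\Lambda_u(s)<1$. Put*
$$x_{vr}=\ell_{ur}\,\psi'(M_r(s))\,p_{vr}\,e^{sy_{vr}}\qquad(v\ge0).\tag{2}$$
*W.h.p. there is a nonempty set $B$ of intruders such that every test of every cell $Q_{vr}$ contains at least a fraction $(1-o(1))\,x_{vr}/(k\tau_rp_{vr})$ of $B$.*

*Proof of Theorem 7.* (i) Fix $y\in\mathcal Y$ and choose $u$ with $E_u(y)<1$. The function $\Lambda_u$ is smooth and convex. In the Poisson variant $\Lambda_u'(s)\to\infty$ as $s\to\infty$. In the fixed variant, (1) gives
$$\lim_{s\to\infty}\Lambda_u'(s)=\sum_r\ell_{ur}\max_vy_{vr}\ge\sum_r\ell_{ur}y_{ur}>1.$$
Hence $s_0=\inf\{s\ge0:\Lambda_u'(s)>1\}$ is finite. Either $s_0=0$ or $\Lambda'_u(s_0)=1$, and in both cases
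$$s_0\Lambda_u'(s_0)-\Lambda_u(s_0)=s_0-\Lambda_u(s_0)<1.$$
For $s$ slightly larger than $s_0$, Lemma 8 therefore applies, and its vector $x$ satisfies $\langle y,x\rangle=\Lambda_u'(s)>1$.

The open sets $\{y:\langle y,x\rangle>1\}$ obtained in this way cover $\mathcal Y$. Take a finite subcover, given by vectors $x^1,\dots,x^H$, and let $B_1,\dots,B_H$ be the corresponding sets of intruders. By the minimax theorem, some convex combination $\bar x=\sum_h\beta_hx^h$ satisfies
$$1<\min_{y\in\mathcal Y}\langle y,\bar x\rangle=\sum_v\eta_v,\qquad\text{where}\quad\eta_v=\min_{r:\,\ell_{vr}>0}\frac{\bar x_{vr}}{\ell_{vr}a_r}.$$
Let $\mu$ be the mixture, with weights $\beta_h$, of the uniform distributions on the sets $B_h$. Since $\tau_rp_{vr}=f_v\ell_{vr}a_r$, every test private to a defective of class $v$ has $\mu$-mass at least $(1-o(1))\eta_v/(kf_v)$.

Choose $\varepsilon>0$ with $(1-\varepsilon)\sum_v\eta_v>1$, and $\rho>0$ with $\rho\eta_v/f_v\le1/2$ for all $v$. Set
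$$z_j=\rho k\,\mu(j)\ \text{ for intruders }j,\qquad z_i=1-\rho(1-\varepsilon)\frac{\eta_v}{f_v}\ \text{ for defectives $i$ of class }v.$$
For large $n$, every private test is covered. Every other positive test contains two defectives, each of value at least $1/2$. So $z$ is feasible, and its cost is
$$k-\rho k\Big((1-\varepsilon)\sum_v\eta_v-1+o(1)\Big).$$

(ii) Choose $u$ with $D_u<\kappa$, and let $S$ consist of the first $\lceil k/\lambda\rceil$ defectives of class $u$. Condition on the draws of $K\setminus S$. By Lemma 12, w.h.p. they touch a fraction $1-a_r+o(1)$ of each group $r$. Each $i\in S$ then has all its tests among the touched ones with probability $e^{-(D_u+o(1))\lambda}$, independently of the others. The expected number of such $i$ tends to infinity, so w.h.p. one exists. For this $i$, the vector $\mathbf 1_{K\setminus\{i\}}$ is feasible. ∎

Multiplying all $\tau_r$ and $\ell_{ur}$ by a constant leaves the loads unchanged and multiplies $E$ and $D$ by that constant. By Theorems 6 and 7, the rescalings of a given design therefore have a sharp threshold at rate
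$$\frac{\min\{E,D/\kappa\}}{\tau\ln2}.\tag{3}$$

*Remark 1.* Some irregularity is needed for Theorem 1. Take one class and one group, with load $\nu$. In the fixed variant $\Lambda'(0)=\nu/(1-e^{-\nu})>1$, so $E=D=-\tau\nu\ln(1-e^{-\nu})$. The Poisson variant is the Bernoulli design. There, with $x=\nu e^{-\nu}$, one finds $D=\tau x$, while $E=\tau x\ln(1/x)$ for $\nu\le1$ and $E=D$ for $\nu\ge1$. In both variants, the maximum of (3) over $\nu$ is the rate of DD quoted in Section 1.2.

DD gains nothing from irregularity. Here and below we use the standard inequality
$$-\nu\ln(1-e^{-\nu})\le\ln^22,$$
in which equality holds at $\nu=\ln2$.

**Proposition 9.** *DD fails w.h.p. on every block design of rate above $\ln2$.*

*Proof.* Since $\psi\ge\ln$, we have
$$\sum_uf_uD_u\le-\sum_r\tau_r\nu_r\ln(1-a_r)\le\tau\ln^22<1.$$
So $D_u<1$ for some $u$. By Lemma 8 with $s=0$, w.h.p. every positive test in every group used by class $u$ contains an intruder. DD then finds no defective of class $u$. ∎

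## 4. The best rate of the LP relaxation

We next optimize (3) over all block designs. The answer can be expressed through the composition of a single test.

**Definition 3 (Pool type).** A *pool type* is a finite list of *roles* $(\nu_v,y_v,s_v)$, each with a load $\nu_v>0$, a price $y_v\ge0$ and a tilt $s_v\ge0$. Put
$$\nu=\sum_v\nu_v,\qquad a=e^{-\nu},\qquad M(s)=1-a+a\sum_v\nu_v(e^{sy_v}-1),$$
$$F=\sum_v\nu_v\big(as_vy_v-\ln M(s_v)\big),\qquad G=-\nu\ln(1-a).$$
Let $\mathcal H\subset\mathbb R^2$ be the convex hull of the pairs $(F,G)$ over all pool types.

**Theorem 10.** *For every $\theta\in(0,1)$,*
$$R_{\rm LP}(\theta)=\frac1{\ln2}\ \sup_{(F,G)\in\mathcal H}\ \min\{F,G/\kappa\}.\tag{4}$$

*Proof.* Given a block design, tilts $s_u\ge0$ and prices $y_{vr}\ge0$ that need not satisfy (1), define
$$\Phi_u=\sum_r\ell_{ur}\big(a_rs_uy_{ur}-\ln M_r(s_u)\big).$$
If (1) holds, then $s_u-\Lambda_u(s_u)\le\Phi_u$, with equality in the fixed variant.

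**Upper bound.** Suppose the LP is exact w.h.p. Theorem 7 gives $E\ge1$ and $D\ge\kappa$. So for each $\varepsilon>0$ there are $y\in\mathcal Y$ and tilts with $\Phi_u\ge1-\varepsilon$ for all $u$. Group $r$ defines a pool type whose roles are the triples $(\nu_{ur},y_{ur},s_u)$ with $\ell_{ur}>0$. Call its pair $(F_r,G_r)$. Since $f_u\ell_{ur}=\tau_r\nu_{ur}$,
$$1-\varepsilon\le\sum_uf_u\Phi_u=\sum_r\tau_rF_r,\qquad\kappa\le\sum_uf_uD_u\le\sum_r\tau_rG_r.$$
Dividing by $\tau$ shows that the supremum in (4) is at least $(1-\varepsilon)/\tau$.

**Lower bound.** Let $\tau>0$ be such that $1/\tau$ is smaller than the supremum. There are then finitely many pool types $r$, with roles $(\nu_{vr},y_{vr},s_{vr})$, and weights $\tau_r>0$ of sum $\tau$, such that
$$\sum_r\tau_rF_r>1,\qquad\sum_r\tau_rG_r>\kappa.\tag{5}$$
By continuity we may make the tilts positive and distinct within each type, and then round them to powers of a number $b>1$ close to $1$. Thus $s_{vr}=b^{\,j(v,r)}$, where the integers $j(v,r)$ are distinct for each fixed $r$ and are at most some $J$ in absolute value. We build a design of the fixed variant in three steps.

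*Step 1: a chain in which each class plays every role.* Take $m$ classes of equal size, with $m$ large. For each type $r$ and each integer $g$ with $J<g\le m-J$, create a group $(r,g)$ with size parameter $\tau_r/m$. For each role $v$ of type $r$, let class $g+j(v,r)$ use this group with draw parameter $\tau_r\nu_{vr}$ and price $b^{-g}y_{vr}$. Its load in the group is then $\nu_{vr}$. Give class $u$ the tilt $b^u$.

In group $(r,g)$, the tilt of the class in role $v$ times the price of the class in role $v'$ equals $s_{vr}y_{v'r}$. A class with $2J<u\le m-2J$ plays every role of every type exactly once. For such a class, (5) gives
$$\Phi_u=\sum_r\tau_rF_r>1,\qquad D_u=\sum_r\tau_rG_r>\kappa.$$

*Step 2: the ends of the chain.* Each of the other $4J$ classes plays a subset of the roles. So it has $\Phi_u\ge-A$, with $A\ge0$ independent of $m$. Give each of these classes a group of its own, with load $\ln2$, price $0$ and draw parameter $(A+\kappa+2)/\ln2$. This adds $A+\kappa+2$ to both $\Phi_u$ and $D_u$. The new groups have total size parameter $O(1/m)$. Now $\Phi_u>1$ and $D_u>\kappa$ for all classes.

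*Step 3: normalizing the prices.* Divide all prices, and multiply all tilts, by one large constant. This leaves every $\Phi_u$ unchanged. Choose the constant so that, for every class $u$, the left side $\gamma_u$ of (1) is at most $1$.

For a small $\zeta>0$, give each class $u$ one more group of its own, with draw parameter $\zeta^2$ and size parameter $f_u\zeta$. Its load is $\zeta$. Set its price to $y^\circ_u=(1-\gamma_u)e^{\zeta}/\zeta^2$, so that (1) now holds. In this group $M(s)\le e^{sy_u^\circ}$, so the group adds to $\Phi_u$ at least
$$\zeta^2s_uy_u^\circ(e^{-\zeta}-1)\ge-s_u(e^\zeta-1).$$
It also increases $D_u$. Hence, for fixed $m$ and small enough $\zeta$, we have $E>1$ and $D>\kappa$, and Theorem 6 applies. The total size parameter is at most $\tau+O(1/m)+\zeta$, where the last two terms can be made arbitrarily small. ∎

*Proof of Theorem 1.* Take the pool type with the two roles
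$$(\ln2-\varphi,\ 0,\ 0)\qquad\text{and}\qquad\Big(\varphi,\ 1,\ \ln\frac{1-\varphi}\varphi\Big),\qquad 0<\varphi<\tfrac12.$$
Here $a=1/2$, and $M$ takes the values $1/2$ and $1-\varphi$ at the two tilts. Therefore
$$G=\ln^22,\qquad F=\ln^22+\frac\varphi2\ln\frac1{4\varphi(1-\varphi)}.$$
For $\varphi=1/8$ we get $F=R_0\ln2$. Theorem 10 and Proposition 9 complete the proof. ∎

The gain has a simple source. Only the second role puts a price on its private tests. A defective in that role finds half of its tests in the group priced, while a typical intruder finds only a fraction $\varphi$ priced. A harmful intruder must therefore avoid all negative tests and also hit unusually many priced ones.

The next inequality, proved in Appendix C, limits what any pool type can gain.

**Lemma 11.** *Let $S,W\ge0$ be jointly distributed random variables with finitely many values, and let $L(s)=\ln\mathbb Ee^{sW}$. For every $a\in(0,1)$,*
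$$\mathbb E\big[aSW-L(S)\big]\le\big(1-\sqrt{1-a}\big)^2.$$

*Proof of Theorem 2.* The threshold is (3) and the formula is (4), so only the numerical bound remains. Given a pool type, let $(S,W)$ equal $(s_v,y_v)$ with probability $a\nu_v/(1-a)$, and $(0,0)$ with the remaining probability. This is possible because $a\nu<1-a$. Then $M(s)=(1-a)e^{L(s)}$. With $c=\sqrt{1-a}$, Lemma 11 gives
$$F=G+\frac{1-a}a\,\mathbb E\big[aSW-L(S)\big]\le\ln^22+\frac{c^2(1-c)}{1+c}.$$
The last fraction is largest when $c^2+c=1$, and there it equals $c^5$. The bound passes to $\mathcal H$ by convexity. ∎

## 5. Where the LP relaxation fails, greedy set cover can succeed

The greedy decoder repeatedly picks the candidate that lies in the most uncovered positive tests, breaking ties by smallest index. It stops when all positive tests are covered.

The design for Theorem 3 has one group, of load $\ln2$, and many classes of decreasing degree. Suppose that only defectives have been picked so far, and that they leave a fraction $\beta$ of all tests untouched. An unpicked defective with $\ell\lambda$ draws then covers about $\ell\beta\lambda$ new tests. A nondefective item, *whatever its degree*, is a candidate that does as well with probability at most about $e^{-\ell I(\beta)\lambda}$, where
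$$I(\beta)=\beta\ln\frac{\beta}{\beta-1/2}.$$
Since $I(\beta)$ grows as $\beta$ falls, later defectives need fewer tests. Choosing $\ell\approx1/I(\beta)$ at every stage gives a rate close to $1$. The proof is in Appendix D. By Theorems 2 and 7, the LP is not exact on these designs once their rate exceeds $0.824$.

*Remark 2.* With one group and rate above $\ln2$, the proof of Proposition 9 shows that DD outputs nothing w.h.p. SCOMP then coincides with the greedy decoder, so Theorem 3 holds for SCOMP too. The equality of the SCOMP and DD thresholds in [6] thus depends on the design.

## 6. Conclusions and future work

The set cover relaxation achieves a higher rate than DD whenever DD is suboptimal. Over block designs it is information-theoretically optimal for $\theta\ge0.475$ and suboptimal for $\theta\le0.457$.

Several questions remain. We have not evaluated (4) exactly for small $\theta$, where it lies between $0.767$ and $0.824$. Our upper bound does not cover arbitrary designs, or decoders that round a fractional optimum. The construction in Theorem 10 is asymptotic and needs very large $n$, so a useful version at practical sizes would be of interest. Finally, one can ask for the analogue of (3) when the test outcomes are noisy.

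## Appendix A. Proof of Theorem 6

Constants may depend on $\theta$ and on the parameters of the design. We write $N$ for the set of negative tests.

**Lemma 12.** *There is a constant $C$ such that the following hold w.h.p.*

*(a) Class $u$ has $(f_u+o(1))k$ defectives. In group $r$, the set $N$ fills a fraction $a_r+o(1)$ and $Q_{vr}$ fills a fraction $p_{vr}+o(1)$. For each set $V$ of classes, the tests with no defective from those classes fill a fraction $\exp(-\sum_{v\in V}\nu_{vr})+o(1)$. This remains true after removing from $K$ a set of $o(k)$ items chosen independently of the draws.*

*(b) Every item makes at most $\lambda^2$ draws, of which at most $C$ repeat one of its earlier draws. Any two items share at most $C$ tests.*

*Proof.* (a) The class counts are hypergeometric and concentrate by Chebyshev's inequality. Condition on $K$. The numbers of defectives of the various classes in a given test of group $r$ are independent binomials, which converge to Poisson variables of means $\nu_{vr}$. An item lies in two given tests with probability $O(k^{-2})$, so the counts of two tests are asymptotically independent. Each fraction therefore has the stated limiting mean and variance $o(1)$. The argument uses only the asymptotic class counts, which gives the last assertion.

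(b) The bound on the number of draws is immediate in the fixed variant, and follows from the Poisson tail bound in the other. Condition on the numbers of draws. For large $n$ every group has at least $k$ tests. So the probability that an item has $C$ repeats is at most $(\lambda^4/k)^C$. The same bound holds for the probability that $C$ of its draws fall among the tests of another given item. Take an integer $C>3/\theta$ and apply a union bound. ∎

Fix $y\in\mathcal Y$, and define provisional prices by $w_t=y_{vr}/\lambda$ for $t\in Q_{vr}$. Given $\varepsilon>0$, call a defective $i$ *rich* if $w(P_i)\ge1-\varepsilon$, and *poor* otherwise. The first part of the next lemma extends [6, Lemma 3.3] to block designs.

**Lemma 13.** *If $D>\kappa$, there is $\delta>0$ such that w.h.p. every defective has at least $\delta\lambda$ private tests, and at most $ke^{-\delta\lambda}$ defectives are poor.*

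*Proof.* Let $N^i$ be the set of tests with no defective other than $i$. It is determined by the draws of the other defectives. By Lemma 12, w.h.p. $|N^i\setminus N|\le\lambda^2$ for all $i$. Hence there is a sequence $\eta_n\to0$ such that w.h.p. all the events
$$\mathcal G_i=\{N^i\text{ fills a fraction }a_r\pm\eta_n\text{ of each group }r\}$$
hold simultaneously.

Let $i$ have class $u$, and let $X_{ir}$ count its draws from group $r$ that land in $N^i$. Condition on draws of the other defectives that satisfy $\mathcal G_i$. For $\sigma>0$, Markov's inequality gives
$$\Pr\Big[\sum_rX_{ir}\le2\delta\lambda\Big]\le\exp\Big(\lambda\Big[2\delta\sigma+\sum_r\ell_{ur}\psi(1-a_r+a_re^{-\sigma})+o(1)\Big]\Big).$$
As $\sigma\to\infty$, the sum on the right tends to $-D_u<-\kappa$. Choosing $\sigma$ large and then $\delta$ small makes the bound $o(1/k)$. By Lemma 12(b), $|P_i|\ge\sum_rX_{ir}-C$, so a union bound proves the first claim.

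Decrease $\delta$ if necessary. Under the same conditioning, Chernoff's bound gives $X_{ir}\ge(1-\varepsilon/2)\ell_{ur}a_r\lambda$ for all $r$, except with probability $e^{-2\delta\lambda}$. When these inequalities hold, (1) and Lemma 12(b) give $w(P_i)\ge1-\varepsilon/2-O(1/\lambda)$, so $i$ is rich. Markov's inequality proves the second claim. ∎

*Proof of Theorem 6.* Since $E>1$, we can choose $y\in\mathcal Y$, tilts $s_u\ge0$ and $\varepsilon\in(0,1/3)$ such that
$$(1-3\varepsilon)s_u-\Lambda_u(s_u)>1+2\varepsilon\qquad\text{for all }u.$$
Condition on $K$ and on the draws of the defectives, and assume that they satisfy Lemmas 12 and 13. The nondefective items remain independent.

**Step 1: few intruders collect a high price.** Let $W_j$ be the sum of $w_t$ over the draws of an intruder $j$, counted with multiplicity. Call $j$ *dangerous* if $W_j\ge1-3\varepsilon$. For a nondefective $j$ of class $u$, Lemma 12(a) gives, in either variant,
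$$\mathbb E\big[\mathbf 1\{j\text{ is an intruder}\}\,e^{s_u\lambda W_j}\big]=e^{(\Lambda_u(s_u)+o(1))\lambda}.$$
So for large $n$, the item $j$ is dangerous with probability at most $e^{-(1+2\varepsilon)\lambda}$.

**Step 2: dangerous intruders touch few tests of each defective.** Whether $j$ is dangerous depends only on how many of its draws land in $N$ and in each cell. Given these numbers, its draws are uniform within the cells. Every nonempty cell has at least $k$ tests, and $|P_i|\le\lambda^2$. Hence the expected number of dangerous items that make at most $\lambda^2$ draws and meet $P_i$ is at most
$$n\,e^{-(1+2\varepsilon)\lambda}\,\lambda^4/k\le e^{-\varepsilon\lambda}.$$
By independence, there are at least $C_1$ such items with probability at most $e^{-C_1\varepsilon\lambda}$. This is $o(1/k)$ for an integer $C_1>\kappa/\varepsilon$.

Let $P_i'$ consist of the tests of $P_i$ that contain no dangerous item. By a union bound and Lemma 12(b), w.h.p. $|P_i\setminus P_i'|\le CC_1$ for every $i\in K$.

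**Step 3: no intruder touches many tests of poor defectives.** The poor defectives have at most $\lambda^2ke^{-\delta\lambda}$ private tests in total. A nondefective with at most $\lambda^2$ draws has $C_2$ or more of them among these tests with probability at most $(\lambda^4e^{-\delta\lambda})^{C_2}$. This is $o(1/n)$ for an integer $C_2>(1+\kappa)/\delta$. So w.h.p. every intruder lies in fewer than $C_2$ of these tests.

**Step 4: the certificate.** For $t\in P_i'$ set
$$\alpha_t=\begin{cases}w_t/w(P_i')&\text{if $i$ is rich,}\\ 1/|P_i'|&\text{if $i$ is poor,}\end{cases}$$
and set $\alpha_t=0$ on all other tests. For rich $i$ we have $w(P_i')\ge1-\varepsilon-O(1/\lambda)\ge1-2\varepsilon$. For poor $i$ we have $|P_i'|\ge\delta\lambda-CC_1$. Thus $\alpha$ is well defined, and $\alpha(P_i)=1$ for every $i\in K$.

A dangerous intruder collects nothing. Every other intruder satisfies, for large $n$,
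$$\alpha(\partial j)\le\frac{1-3\varepsilon}{1-2\varepsilon}+\frac{C_2}{\delta\lambda-CC_1}<1.$$
Lemma 5 now applies. ∎

## Appendix B. Proof of Lemma 8

Condition on $K$ and on draws of the defectives that satisfy Lemma 12(a). Choose integers $n_{vr}=x_{vr}\lambda+O(1)$ for $v\ge0$, with $n_{vr}=0$ when $x_{vr}=0$. In the fixed variant, (2) gives $\sum_{v\ge0}x_{vr}=\ell_{ur}$, so we can also require $\sum_{v\ge0}n_{vr}=\lceil\ell_{ur}\lambda\rceil$.

Let $B$ be the set of nondefectives of class $u$ that have no draw in $N$ and exactly $n_{vr}$ draws in each cell $Q_{vr}$. All of them are intruders. Stirling's formula, applied to the multinomial or Poisson probabilities, shows that each nondefective of class $u$ belongs to $B$ with probability $e^{-(\mathcal I+o(1))\lambda}$, where
$$\mathcal I=\sum_r\Big[\ell_{ur}+\sum_{v\ge0:\,x_{vr}>0}\Big(x_{vr}\ln\frac{x_{vr}}{\ell_{ur}p_{vr}}-x_{vr}\Big)\Big].$$
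Substituting (2) and writing $M_r=M_r(s)$, we get
$$\mathcal I=s\Lambda_u'(s)+\sum_r\ell_{ur}\big[1-M_r\psi'(M_r)+M_r\psi'(M_r)\ln\psi'(M_r)\big].$$
In both variants the bracket equals $-\psi(M_r)$. Hence $\mathcal I=s\Lambda_u'(s)-\Lambda_u(s)<1$. Since $|B|$ is binomial and $n=ke^\lambda$, there is $\delta>0$ with $|B|\ge ke^{\delta\lambda}$ w.h.p.

Now condition on $B$. The draws of its members are independent and uniform within the cells. If $x_{vr}>0$, a given test of $Q_{vr}$ contains each member independently with probability
$$1-\big(1-|Q_{vr}|^{-1}\big)^{n_{vr}}=(1+o(1))\frac{x_{vr}}{k\tau_rp_{vr}}.$$
The number of members in the test is thus binomial with mean $\Omega(e^{\delta\lambda})$. Chernoff's bound with relative error $1/\lambda$, and a union bound over the $O(k\lambda)$ tests, finish the proof. ∎

## Appendix C. Proof of Lemma 11

Let $s(\cdot)$ and $w(\cdot)$ be the nonincreasing rearrangements of $S$ and $W$ on $(0,1)$. The rearrangement inequality gives $\mathbb E[SW]\le\int_0^1s(x)w(x)\,dx$. Put
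$$c=\sqrt{1-a},\qquad p=1/c,\qquad x_0=1-c=\frac{p-1}p,$$
$$h(x)=\max\{1,(x_0/x)^p\},\qquad Z(x)=\max\{1,(x_0/x)^{p-1}\}.$$
For $x<x_0$,
$$\int_0^1h(\max\{x,x'\})\,dx'=xh(x)+\frac{xh(x)-x_0}{p-1}+1-x_0=\frac{xh(x)}{x_0}=Z(x).$$
For $x\ge x_0$, both the integral and $Z(x)$ equal $1$. So
$$q(x,x')=\frac{h(\max\{x,x'\})}{Z(x)}$$
is the density of a pair $(X,X')$ in which $X$ is uniform on $(0,1)$.

The density of $\max\{X,X'\}$ at $x$ is
$$h(x)\Big(\frac x{Z(x)}+\int_0^x\frac{dx'}{Z(x')}\Big).$$
For $x\le x_0$ it equals $x_0+x_0/p=1-c^2=a$, and beyond $x_0$ it increases. Therefore
$$\Pr[X\le\xi,\ X'\le\xi']\ge a\min\{\xi,\xi'\}\qquad\text{for all }\xi,\xi'\in[0,1].$$
The functions $s$ and $w$ are nonnegative combinations of indicators of intervals $(0,\xi]$, up to finitely many points. It follows that
$$\mathbb E[s(X)w(X')]\ge a\int_0^1s(x)w(x)\,dx\ge a\,\mathbb E[SW].\tag{6}$$

On the other hand, Jensen's inequality gives, for every $x$,
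$$\mathbb E\big[s(x)w(X')-\ln q(x,X')\ \big|\ X=x\big]\le\ln\int_0^1e^{s(x)w(x')}dx'=L(s(x)).$$
Averaging over $x$ and using (6), we obtain $\mathbb E[aSW-L(S)]\le\mathbb E\ln q(X,X')$. Finally, $\int_0^{x_0}\ln(x_0/x)\,dx=x_0$, so
$$\mathbb E\ln q(X,X')=\mathbb E\ln h(\max\{X,X'\})-\mathbb E\ln Z(X)=apx_0-(p-1)x_0=(1-c)^2.\qquad∎$$

## Appendix D. Proof of Theorem 3

**The design.** Fix an integer $m$ and $\delta>0$. For $u=1,\dots,m$ put
$$b_u=2^{-(u-1)/m},\qquad\ell_u=\frac{1+\delta}{I(b_u)},\qquad\frac1\tau=\frac{\ln2}m\sum_{v=1}^m\frac1{\ell_v},\qquad f_u=\frac{\tau\ln2}{m\ell_u}.$$
Use the fixed variant with one group. Then $\sum_uf_u=1$, and each class has load $(\ln2)/m$.

For every $a>0$, the function $\beta\mapsto\beta\ln\frac\beta{\beta-a}$ decreases on $(a,\infty)$, because $-\ln(1-x)/x$ increases on $(0,1)$. In particular, $\ell_m$ is the smallest of the $\ell_u$. The quantity $(1+\delta)/\tau$ is a left Riemann sum of the increasing integrable function $x\mapsto I(e^{-x})$ on $[0,\ln2)$. As $m\to\infty$, it tends to
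$$\int_0^{\ln2}I(e^{-x})\,dx=\int_{1/2}^1\ln\frac\beta{\beta-1/2}\,d\beta=\ln2.$$
So we can fix $m$ and $\delta$ such that the rate $1/(\tau\ln2)$ exceeds $R$. Next fix $\varepsilon>0$ with $(1-\varepsilon)(1+\delta)>1$. Choose $\theta_0$ so that $\theta<\theta_0$ implies
$$2\kappa<\min\big\{\varepsilon^2\ell_m/24,\ (1-\varepsilon)(1+\delta)-1\big\}.\tag{7}$$

**A restricted run.** Apply the greedy rule for $k$ steps, allowing only unpicked defectives to be picked. For $0\le h<k$, let $U_h$ be the set of all tests untouched by the first $h$ picks, and let $\beta_h=|U_h|/T$. These sets depend only on the draws of the defectives, and they contain $N$. By Lemma 12(a), w.h.p. $\hat a:=|N|/T=1/2+o(1)$.

**Defectives have large gain.** We claim that w.h.p., for every $h$ and every defective $i$ that is still unpicked after $h$ steps,
$$|\partial i\cap U_h|\ge(1-\varepsilon)\ell_u\beta_h\lambda,\qquad\text{where $u$ is the class of $i$.}\tag{8}$$
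Let $U_h^i$ be the corresponding sets for the run restricted to $K\setminus\{i\}$. They are independent of the draws of $i$, and $U_h^i=U_h$ as long as $i$ is unpicked. Given $U_h^i$ with $|U_h^i|\ge T/3$, the number of draws of $i$ in this set is binomial with mean at least $\ell_u\lambda|U^i_h|/T\ge\ell_m\lambda/3$. It falls below $1-\varepsilon/2$ times its mean with probability at most $e^{-\varepsilon^2\ell_m\lambda/24}$. By (7), a union bound over the $k^2$ pairs $(i,h)$ applies. Discarding the at most $C$ repeated draws gives (8).

**Intruders have smaller gain.** Condition on draws of the defectives that satisfy (8) and Lemma 12(a). Fix $h$, and let $u$ be the smallest class with an unpicked defective. All defectives of earlier classes have been picked, so $\beta_h\le b_u+o(1)$, uniformly in $h$. Also $\beta_h>\hat a$, by (8).

Give a test weight $0$ if it lies in $N$, weight $\omega=\beta_h/(\beta_h-\hat a)$ if it lies in $U_h\setminus N$, and weight $1$ otherwise. The average weight is $1$. So for a nondefective $j$ of any class, the product of the weights of its draws has mean $1$.

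Put $g=(1-\varepsilon)\ell_u\beta_h\lambda$. If $j$ is an intruder with $|\partial j\cap U_h|\ge g$, this product is at least $\omega^g$. By Markov's inequality and the monotonicity noted above, this event has probability at most
$$\omega^{-g}\le e^{-(1-\varepsilon)\ell_u(I(b_u)-o(1))\lambda}=e^{-((1-\varepsilon)(1+\delta)-o(1))\lambda}.$$
There are at most $nk=e^{(1+2\kappa+o(1))\lambda}$ pairs $(j,h)$. By (7), w.h.p. the event occurs for none of them.

At every step, some unpicked defective therefore has positive gain, strictly larger than the gain of every intruder. By induction, the greedy decoder makes the same picks as the restricted run. After $k$ steps it has picked exactly $K$ and covered every positive test, so it stops. ∎
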